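\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\e}{\mathbf{e}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\let\hat\widehat

\title{Learning One-Layer Neural Networks with Integer Hidden Weights\\ is Equivalent to Learning with Errors}
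\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-layer neural networks are known to be hard to learn from noisy Gaussian examples if Learning with Errors (LWE) is hard. We prove a converse. For polynomial-size ReLU networks whose hidden weights have $O(\log n)$ bits, learning is polynomial-time \emph{equivalent} to LWE with short secrets, taken over the whole range of noise in which polynomially many samples determine the secret. We make no assumption on the rank or conditioning of the weights, or on their signs. It follows that a weak learner for networks with $\omega(1)$ units under the Gaussian yields an accurate learner for networks of every polynomial width under every smoothed log-concave distribution, and that worst-case hardness of learning yields infinitely-often one-way functions. Unconditionally, networks with $O(1)$-bit hidden weights can be learned in time $2^{O(n/\log\log n)}$, whereas statistical query algorithms need time $2^{\Omega(n)}$. The main step shows that every direction in which a network is noticeably nonlinear leaves a noticeable Fourier coefficient at a frequency so high that the inputs look uniform.
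\end{abstract}

\section{Introduction}

Lower bounds for learning one-layer neural networks tend to follow one plan: take something that is already hard and hide it inside a network. Goel, Gollakota, Jin, Karmalkar and Klivans \cite{GGJ} hid the sign pattern of a parity. They concluded that gradient descent, modeled by statistical queries (SQ), takes superpolynomial time under Gaussian inputs. Later work hid lattice problems and excluded every efficient algorithm when the labels are noisy \cite{SZB,LZZ}. These results bound the difficulty from below only. A general network superposes many units, in linearly dependent directions and with cancelling signs, and learning it could have been far harder than any of the problems hidden so far.

\paragraph{Our Results.}
We determine the complexity of the problem, up to polynomial-time reductions, for networks
\[
f(x)=c_0+\sum_{i=1}^m c_i\relu(w_i\cdot x+d_i),\qquad x\in\R^n,
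\]
whose hidden weights $w_i$ are integer vectors with polynomially bounded entries. Since ReLU is homogeneous, this is the same as storing the hidden weights with $O(\log n)$ bits. The ReLU combinations of \cite{GGJ} have this form, with entries in $\{0,\pm1\}$. The width is any polynomial, and the outer weights $c_i$ and biases $d_i$ are arbitrary reals of polynomial size. We show that learning a \emph{worst-case} network of this kind is no harder than solving \emph{random} noisy linear equations modulo a prime.

\paragraph{Learning with Errors.}
In LWE \cite{Reg} one must find a secret $s$ from samples $(a,\ s\cdot a+\xi \bmod q)$. Here $a$ is uniform in $\Z_q^n$ and $\xi$ is a discrete Gaussian of width $\alpha q$. We take $q$ to be polynomial and $s$ to be a random short vector. Polynomially many samples determine $s$ exactly when $\alpha=O(\sqrt{\log n})$, and we call LWE \emph{easy} if it can be solved in polynomial time throughout this range. Cryptography usually assumes hardness already for much smaller $\alpha$.

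We call an input distribution \emph{regular} if it contains a little Gaussian noise and no hyperplane cuts it through a gap (Definition~\ref{def:regular}). The standard Gaussian is regular. So is every isotropic log-concave distribution after an inverse-polynomial Gaussian perturbation.

\begin{theorem}[informal]\label{thm:informal}
For polynomial-size one-layer ReLU networks with $O(\log n)$-bit hidden weights, the following are equivalent.
\begin{enumerate}[nosep]
\item LWE is easy.
\item The networks can be learned in polynomial time from noisy labels under $\cN(0,I_n)$.
\item They can be learned in polynomial time under every unknown regular distribution and every unknown mean-zero label noise of polynomial variance, with a one-layer network as the hypothesis.
\item Under some samplable regular distribution, networks with only $\omega(1)$ units can be weakly learned in polynomial time from $\pm1$ labels, with any hypothesis.
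\end{enumerate}
\end{theorem}

The main new implication is from (1) to (3). To our knowledge no reduction from learning such networks to LWE was known. One consequence is that several relaxations which are common in the literature make no difference to polynomial-time learnability of this class: assuming Gaussian inputs in place of regular ones, restricting to very few units, or asking for only a slight advantage.

Both reductions preserve the dimension and identify the hidden weight vectors with the secret. So the equivalence also holds for every restricted set $\cW$ of weight vectors, such as the sparse or the binary ones. Networks with hidden weights in $\cW$ are efficiently learnable exactly when LWE with secrets in $\cW$ is efficiently solvable. The reduction to LWE has two further consequences.

\begin{theorem}[informal]
If these networks cannot be learned in polynomial time in the worst case, then infinitely-often one-way functions exist.
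\end{theorem}

\begin{theorem}[informal]\label{thm:informal3}
Networks of any polynomial width whose hidden weights have at most $\sqrt{\log n}$ bits can be learned under every regular distribution in time $2^{O(n/\log\log n)}$. Already for $\pm1$ hidden weights and Gaussian inputs, SQ algorithms need $2^{\Omega(n)}$ queries or tolerance $2^{-\Omega(n)}$.
\end{theorem}

\paragraph{Our techniques.}
An LWE solver is a brittle tool. It expects uniform inputs, one secret, and one exact noise distribution. It may use any polynomial number of samples, so it can notice an inverse-polynomial deviation from any of the three.

To obtain uniform inputs we multiply $x$ by a large number $t$ and reduce modulo $1$. This erases the input distribution. It also erases all the low frequencies of $f$, which carry most of its norm. What survives are the kinks. A single kink along $w$ contributes about $1/t^2$ at frequency $tw$, and at such frequencies nonparallel integer directions do not interfere. Parallel kinks can cancel, since the biases are arbitrary reals. We show that if they cancel at all frequencies in a polynomial window, then the network is nearly affine in that direction. The proof uses two facts: there are few kinks, and the distribution has no gaps.

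To obtain one secret we use the random projection of Feldman, Gopalan, Khot and Ponnuswami \cite{FGKP}. With inverse-polynomial probability it retains one Fourier coefficient in full and removes nearly everything else. The accuracy of this step can be chosen \emph{after} the LWE parameters, and hence after the solver's sample size. Multiplying by random scalars modulo $q$ then shapes the noise into an exact discrete Gaussian.

For the opposite direction, the existing reductions treat the LWE error as a small perturbation of the label, which requires small $\alpha$. We instead use each LWE sample as an unbiased estimate of one attenuated plane wave, and assemble the label distribution from plane waves.

\paragraph{Real Weights and Noiseless Labels.}
The equivalence has limits. It does not cover arbitrary real hidden weights. Rounding them does not help, because the reduction works at frequencies that resolve the rounding error. It does not cover sigmoid units or a nonlinear output node. For noiseless labels we prove only that learning reduces to LWE. We also do not know whether a solver for small $\alpha$ alone would suffice.

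\paragraph{Related Work.}
SQ lower bounds under the Gaussian were proved in \cite{GGJ,DKKZ} for one hidden layer and in \cite{CGKM} for two. Barzilai and Shamir \cite{BS} study SGD outside the SQ model. Lattice-based hardness of learning goes back to Klivans and Sherstov \cite{KS}. For Gaussian inputs it proceeds through continuous LWE \cite{BRST}. Song, Zadik and Bruna \cite{SZB} treated adversarial label noise, and Li, Zadik and Zampetakis \cite{LZZ} treated Gaussian label noise using a triangle wave, as we do. Gupte, Vafa and Vaikuntanathan \cite{GVV} relate LWE to continuous LWE with a discrete secret. Both of their problems have a single secret and a prescribed noise, and we borrow their way of turning a uniform vector into a Gaussian one.

The closest precedent for our main direction is \cite{FGKP}, which reduces the learning of DNF formulas and juntas on the uniform cube to noisy parity. That the Fourier transform of a one-layer network lives on lines was exploited by Eldan and Shamir \cite{ES}. Average-case hardness of learning is known to give cryptography \cite{BFKL}, but for worst-case hardness no general result of this kind is known; see \cite{ABX}.

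\medskip
\noindent\textbf{Positive Results.}
Under the Gaussian, bias-free networks with $m$ units can be learned in time $(nm/\epsilon)^{O(m)}$ \cite{DK}. If the outer weights are positive, polynomial time suffices \cite{DDWZ,Zhe}. General networks can be learned in polynomial time from label queries \cite{CKM}. Theorem~\ref{thm:informal3} combines our reduction with the method of Blum, Kalai and Wasserman \cite{BKW}, as refined by Kirchner and Fouque \cite{KF}. A running time of the same form was recently obtained for compositions of halfspaces on Boolean inputs \cite{Sub}.

\section{Preliminaries}

Throughout, $n$ is large, $B=B(n)\ge n$ is a polynomial, and
\[
T=nB^2 .
\]
We write $\poly$ for a polynomial in $n$ that depends only on $B$. Logarithms are in base $2$. Let $\e(z)=\exp(2\pi i z)$ and $\hat\rho(t)=\int\rho(z)\e(-tz)\,dz$. For a prime $q$ let $\omega=\e(1/q)$. We identify $\Z_q$ with the integers in $(-q/2,q/2]$. We will use the estimate
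\begin{equation}\label{eq:theta}
\sum_{k\in\Z^n\setminus\{0\}}e^{-4n\|k\|^2}\le(1+3e^{-4n})^n-1\le e^{-n}.
\end{equation}

Two distributions are \emph{close} if their total variation distance is $e^{-\Omega(n)}$. Running times $\tau$ always satisfy $n\le\tau\le2^{o(n)}$. So passing to a close distribution changes the behavior of a $\tau^{O(1)}$-time algorithm with probability $e^{-\Omega(n)}$. We treat real arithmetic as exact. Explicit one-dimensional distributions and integrals are sampled or computed with exponentially small error, which is absorbed in the word ``close''.

\begin{definition}[Networks and labels]
A network $f(x)=c_0+\sum_{i=1}^mc_i\relu(w_i\cdot x+d_i)$ is \emph{$B$-bounded} if $w_i\in\Z^n$ and the numbers $m$, $|c_i|$, $|d_i|$, $\|w_i\|_\infty$ are all at most $B$. Its labels may have any distribution with $\Ex[y\mid x]=f(x)$ and $\Var(y\mid x)\le B$. Special cases are noiseless labels, \emph{Gaussian labels} $y=f(x)+\cN(0,1)$, and, when $|f|\le1$, \emph{$\pm1$ labels} (the $p$-concept model).
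\end{definition}

\begin{definition}[Regular distributions]\label{def:regular}
A distribution $D$ on $\R^n$ with mean zero is \emph{$B$-regular} if:
\begin{enumerate}[(i),nosep]
\item it is the law of $x=x_0+\gamma$, where $\gamma\sim\cN(0,B^{-2}I_n)$ is independent of $x_0$;
\item for every unit vector $u$ and every $z\in\R$, the density $p_u$ of $u\cdot x$ satisfies
\[
\min\{\Pr[u\cdot x\le z],\ \Pr[u\cdot x\ge z]\}\le B\,p_u(z).
\]
\end{enumerate}
It is \emph{samplable} if $x_0$ can be sampled in polynomial time.
\end{definition}

Regularity is preserved when $B$ increases. A log-concave distribution with covariance at most $(B^2/3)I_n$ satisfies (ii) \cite{Bob}. The following elementary facts are proved in Appendix~\ref{app:regular}.

\begin{lemma}\label{lem:regular}
Let $D$ be $B$-regular and let $v\in\Z^n$ satisfy $1\le\|v\|_\infty\le B$. Let $Z=v\cdot x$ have density $p$ and median $\mu$.
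\begin{enumerate}[(a),nosep]
\item $|\mu|\le\poly$, $\Ex Z^4\le\poly$, and $\Pr[|Z|>\poly]\le e^{-n}$.
\item If $\phi$ is Lipschitz and $\phi(\mu)=0$, then $\Ex|\phi(Z)|^j\le\poly\cdot\,\Ex|\phi'(Z)|^j$ for $j=1,2$.
\item For $j=0,1,2$, the function $(1+|z|)\,p^{(j)}(z)$ has $L_1$ and $L_\infty$ norm at most $\poly$.
\item $p(z)\ge1/\poly$ for $|z|\le1/(6B)$.
\item For $|t|\ge T$ and any fixed $x_0$, the density of $tx\bmod1$ on $(\R/\Z)^n$ is within $e^{-n}$ of $1$.
\end{enumerate}
\end{lemma}

\begin{definition}[Learning]
An algorithm \emph{learns} $B$-bounded networks under $D$ if, given independent examples, with probability $2/3$ it outputs $h$ with $\Ex(h(x)-f(x))^2\le1/B$. It \emph{weakly learns} them in time $\tau$ if, whenever $\Var f(x)\ge1/B$, with probability $2/3$ it outputs $h:\R^n\to[-1,1]$ with $\Cov(h(x),f(x))\ge1/\tau$. Time bounds include the evaluation of $h$.
\end{definition}

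\begin{remark}\label{rem:weak}
Under a regular distribution, a learner gives a weak learner. Run it with $100B$ in place of $B$ and clip its output to $[-Y,Y]$, where $Y=\poly$. Since $\Ex f^4\le\poly$, the result $H$ has $\Ex(H-f)^2\le1/(4B)$. By Cauchy--Schwarz, $\Cov(H,f)\ge\frac12\Var f$. Output $H/Y$.
\end{remark}

\paragraph{The LWE problem.}
We measure the noise by an integer $R=e^{\pi\alpha^2}\ge2$. Let $\chi$ be the law modulo $q$ of an integer $\xi$ drawn with probability proportional to $\exp(-\pi\xi^2/(\alpha q)^2)$. By Poisson summation,
\[
\hat\chi(j):=\Ex\,\omega^{j\xi}=\frac{\sum_{k\equiv j\ (q)}R^{-k^2}}{\sum_{k\equiv0\ (q)}R^{-k^2}} .
\]
These numbers are positive. Moreover
\begin{equation}\label{eq:chi}
\hat\chi(1)\ge\frac1R,\qquad\sum_{j\ne0}\hat\chi(j)\le\frac4R,\qquad
\chi(z)=\frac1q\Big(1+\sum_{j\ne0}\hat\chi(j)\cos\frac{2\pi jz}{q}\Big),
\end{equation}
where $j$ ranges over $\Z_q$. The first bound follows by pairing the terms $k=1\pm q\ell$, and the second from $\sum_{k\ne0}R^{-k^2}\le2/(R-1)$.

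\begin{definition}[LWE]
An $\mathrm{LWE}(q,R)$ sample with secret $s$ is $(a,b)=(a,\ s\cdot a+\xi)\in\Z_q^n\times\Z_q$, where $a$ is uniform and $\xi\sim\chi$ is independent of $a$. The secret is \emph{short} if $\|s\|_\infty\le q/n$. \emph{LWE is easy} if for every polynomial $B$ some polynomial-time algorithm, given a prime $q\le B$, an integer $2\le R\le B$ and access to samples, finds a uniformly random short secret with probability $2/3$.
\end{definition}

We need the standard reduction from search to decision, which leaves the secret unchanged.

\begin{lemma}[adapted from \cite{Reg}]\label{lem:search}
Suppose a test rejects uniform samples, and accepts LWE samples with secret $s$ if $s\ne0$, each with probability $1-e^{-\Omega(n)}$. Then $nq\le\poly$ calls to the test find $s$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
To test whether $s_i=j$, add a fresh uniform $r\in\Z_q$ to $a_i$ and add $rj$ to $b$. A correct guess preserves the distribution, and a wrong guess makes it uniform. Output $s_i=0$ if no guess is accepted.
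\end{proof}

\section{High Frequencies of Neural Networks}

Let $f$ be $B$-bounded. From each class of parallel nonzero vectors $w_i$ choose one member, and call the resulting set $V$. Then
\begin{equation}\label{eq:ridge}
f(x)=\text{const}+\sum_{v\in V}g_v(v\cdot x),\qquad g_v(z)=\sum_{i:\ w_i=\lambda_iv}c_i\relu(\lambda_iz+d_i),
\end{equation}
where $1/B\le|\lambda_i|\le B$. Each $g_v$ is piecewise linear with at most $B$ breakpoints, and $|g_v(0)|$ and $|g_v'|$ are at most $B^3$. We first show that such a function cannot be nonlinear at low frequencies alone.

\begin{lemma}\label{lem:kink}
Let $D$ be $B$-regular, and let $v\in V$, $g=g_v$, $Z=v\cdot x$ and $0<\eta\le1/T$. At least one of the following holds.
\begin{enumerate}[(i),nosep]
\item $|\Ex\,g(Z)\e(-tZ)|\ge\eta^4$ for some $t\in[T,\eta^{-2}]$.
\item $\Ex(g(Z)-\ell(Z))^2\le\poly\cdot\,\eta$ for an affine function $\ell$ with coefficients of size at most $\poly$.
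\end{enumerate}
The polynomials do not depend on $\eta$.
\end{lemma}

\begin{proof}
Assume that (i) fails. Let $p$ be the density of $Z$ and put $\rho=gp$. Since $\rho$ is real, $|\hat\rho(t)|\le\eta^4$ for $T\le|t|\le\eta^{-2}$. Write $g''=\sum_iJ_i\delta_{z_i}$, where the $z_i$ are the breakpoints and $\sum_i|J_i|\le B^3$. As distributions,
\[
\rho''=\sum_iJ_i\,p(z_i)\,\delta_{z_i}+(2g'p'+gp'').
\]
By Lemma~\ref{lem:regular}(c), one number $M\le\poly$ bounds the total variation of $\rho''$, the supremum of $|2g'p'+gp''|$, and $B^3\|p'\|_\infty$. In particular $4\pi^2t^2|\hat\rho(t)|\le M$ for all $t$.

Let $\Lambda(z)=\eta^{-1}\max\{0,1-|z|/\eta\}$, a probability density with $\hat\Lambda(t)=\sin^2(\pi\eta t)/(\pi\eta t)^2$. Apply Fourier inversion and split the integral at $|t|=T$ and $|t|=\eta^{-2}$. For every $z$,
\begin{equation}\label{eq:split}
|(\rho''*\Lambda)(z)|\le\int\frac{4\sin^2(\pi\eta t)}{\eta^2}\,|\hat\rho(t)|\,dt\le2TM+8+\frac{2M}{\pi^2}.
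\end{equation}
Now let $\tilde g=g*\Lambda$, so that $\tilde g''(z)=\sum_iJ_i\Lambda(z-z_i)$. We have $|p(z)-p(z_i)|\,\Lambda(z-z_i)\le\|p'\|_\infty$. Hence $p(z)\tilde g''(z)$ differs from $(\rho''*\Lambda)(z)$ by at most $2M$. With \eqref{eq:split}, this shows that $p\,|\tilde g''|\le\poly$ everywhere, uniformly in $\eta$. But $\tilde g''$ vanishes outside a set of length $2B\eta$. Therefore
\[
\Ex|\tilde g''(Z)|\le\poly\cdot\,\eta .
\]

Let $\ell$ be the tangent line of $\tilde g$ at the median $\mu$. Its coefficients have size at most $\poly$. Apply Lemma~\ref{lem:regular}(b) first to $\tilde g-\ell$ and then to $\tilde g'-\ell'$, using $|\tilde g'-\ell'|\le2B^3$ in between:
\[
\Ex(\tilde g-\ell)^2\le\poly\cdot\,\Ex(\tilde g'-\ell')^2\le\poly\cdot\,\Ex|\tilde g'-\ell'|\le\poly\cdot\,\Ex|\tilde g''|\le\poly\cdot\,\eta .
\]
Finally $|g-\tilde g|\le B^3\eta$ everywhere, so (ii) holds.
\end{proof}

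The other directions cannot cancel the coefficient in (i).

\begin{theorem}\label{thm:heavy}
Let $f$ be $B$-bounded, let $D$ be $B$-regular, and let $\eta\le1/T$ be an inverse polynomial. For each $v\in V$, either conclusion (ii) of Lemma~\ref{lem:kink} holds, or
\[
|\Ex\,f(x)\e(-t\,v\cdot x)|\ge\eta^4/2\quad\text{for some }t\in[T,\eta^{-2}].
\]
\end{theorem}

\begin{proof}
Let $w\in V\setminus\{v\}$, and let $v_\perp$ be the component of $v$ orthogonal to $w$. Since $v$ and $w$ are nonparallel integer vectors,
\[
\|v_\perp\|^2=\frac{\|v\|^2\|w\|^2-(v\cdot w)^2}{\|w\|^2}\ge\frac1{nB^2}.
\]
The Gaussian $v_\perp\cdot\gamma$ is independent of $(x_0,w\cdot\gamma)$. Integrating it out gives, for $t\ge T$,
\[
|\Ex\,g_w(w\cdot x)\e(-t\,v\cdot x)|\le\Ex|g_w(w\cdot x)|\cdot e^{-2\pi^2t^2\|v_\perp\|^2/B^2}\le\poly\cdot\,e^{-2\pi^2n}.
\]
The constant term in \eqref{eq:ridge} obeys the same bound, by integrating out $v\cdot\gamma$. Summing these bounds and applying Lemma~\ref{lem:kink} completes the proof.
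\end{proof}

We can now state the main theorem. It is assembled from the two reductions in the next section.

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}[(a),nosep]
\item LWE is easy.
\item For every polynomial $B$, one polynomial-time algorithm learns $B$-bounded networks under all $B$-regular distributions, and outputs a one-layer ReLU network.
\item There are a samplable regular family $D=(D_n)$ and a polynomial-time computable $m(n)\to\infty$ such that, for every polynomial $B$, the $B$-bounded networks with at most $m(n)$ units can be weakly learned under $D$ from $\pm1$ labels in polynomial time.
\item There is a samplable regular family $D$ such that, for every polynomial $B$, the $B$-bounded networks can be weakly learned under $D$ from Gaussian labels in polynomial time.
\end{enumerate}
Here ``regular'' means $B_0$-regular for some polynomial $B_0$. The equivalence also holds if $D$ is fixed in (c) and (d) to be $\cN(0,I_n)$, or any other samplable regular family.
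\end{theorem}

\begin{proof}
Assume (a). Let $q\ge n^3B$ and $\|v\|_\infty\le B$. Given samples with secret $v$, draw one uniform short $r$ and replace each $(a,b)$ by $(a,b+r\cdot a)$. The new secret $v+r$ is within total variation distance $\|v\|_1\,n/q\le1/n$ of a uniform short secret. So every such $v$ can be found with probability at least $1/2$, and Theorem~\ref{thm:upper} gives (b). By Remark~\ref{rem:weak}, (b) implies (c) and (d) for every regular $D$. By Theorem~\ref{thm:lower}, each of these implies (a).
\end{proof}

\section{Reductions}

\paragraph{From Learning to LWE}

The first lemma turns one heavy Fourier coefficient of an arbitrary labeling into an LWE instance. Its first step is the projection of \cite{FGKP}, carried out over $\Z_q$.

\begin{lemma}\label{lem:isolate}
Let $q$ be prime, $\theta\in(0,1)$ and $R=\lceil4/\theta\rceil$. Let $A$ be an algorithm for $\mathrm{LWE}(q,R)$ that runs in time $\tau$. There is an algorithm, running in time $(qR\tau)^{O(1)}$, with the following guarantee. It receives samples $(a,y)\in\Z_q^n\times\{\pm1\}$ with $a$ uniform. If $|\Ex\,y\,\omega^{-v\cdot a}|\ge\theta$, and $A$ succeeds on the secret $v$ with probability $1/2$, then it outputs $v$ with probability $\Omega(1/(q\tau^4))$.
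\end{lemma}

\begin{proof}
Write $F(a)=\Ex[y\mid a]=\sum_u\hat F(u)\omega^{u\cdot a}$. Then $\sum_u|\hat F(u)|^2\le1$ and $|\hat F(v)|\ge\theta$. Let $\delta=1/(8\tau)$, and let $k$ be least with $q^k\ge2/\delta^2$. Choose uniformly, once and for all, a matrix $G\in\Z_q^{k\times n}$, a vector $\sigma\in\Z_q^k$, and a point $\lambda$ of a $\delta$-net of size $O(\delta^{-2})$ in the complex unit disc. Call the choice \emph{good} if
\[
Gv=\sigma,\qquad\sum_{u\ne v:\ Gu=\sigma}|\hat F(u)|^2\le\delta^2,\qquad|\lambda-\theta/\hat F(v)|\le\delta .
\]
The first condition has probability $q^{-k}\ge\delta^2/(2q)$. Given it, $G$ is still uniform, so each $u\ne v$ satisfies $Gu=\sigma$ with probability $q^{-k}\le\delta^2/2$. By Markov's inequality the second condition then has probability at least $1/2$. Thus the choice is good with probability $\Omega(\delta^4/q)$. Fix a good choice. We process each sample in three steps, using fresh randomness.

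\emph{Isolating the secret.} Draw a uniform $r\in\Z_q^k$, and put $a'=a+G^\top r$ and $\zeta=\lambda y\,\omega^{\sigma\cdot r}$. Then $a'$ is uniform and independent of $r$, so
\[
\Ex[\zeta\mid a']=\lambda\,\Ex_r\big[F(a'-G^\top r)\,\omega^{\sigma\cdot r}\big]=\lambda\sum_{u:\ Gu=\sigma}\hat F(u)\,\omega^{u\cdot a'}=\theta\,\omega^{v\cdot a'}+E(a').
\]
By Parseval's identity the error term $E$ has $L_2$ norm at most $2\delta$.

\emph{Forming an equation.} Draw $b\in\Z_q$ with probability $(1+\re(\zeta\omega^{-b}))/q$. This is a distribution because $|\zeta|\le1$. The pair $(a',b)$ is within total variation distance $\delta$ of $(a',\ v\cdot a'+\xi)$, where $\xi$ is independent of $a'$ and
\[
\Pr[\xi=z]=\frac{1+\theta\cos(2\pi z/q)}q .
\]

\emph{Shaping the noise.} For each $j\ne0$, with probability $\hat\chi(j)/\theta$ output $(j^{-1}a',j^{-1}b)$. These probabilities sum to at most $1$ by \eqref{eq:chi}. With the remaining probability output a uniform pair. Multiplication by $j^{-1}$ keeps $a'$ uniform, keeps the secret, and changes the law of the noise to $(1+\theta\cos(2\pi jz/q))/q$. By \eqref{eq:chi}, the resulting mixture is exactly $\chi$.

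So $\tau$ processed samples are within distance $\tau\delta=1/8$ of true LWE samples with secret $v$. On them, $A$ returns $v$ with probability at least $3/8$.
\end{proof}

\begin{theorem}\label{thm:upper}
For every polynomial $B$ there is a polynomial $B'$ with the following property. Let $\cW\subseteq\Z^n\cap[-B,B]^n$. Suppose that an algorithm running in time $\tau$ solves $\mathrm{LWE}(q,R)$ with probability $1/2$ for every secret in $\cW$, every prime $q\in[n^3B,B']$ and every $R\le B'$. Then $B$-bounded networks with hidden weights in $\cW$ can be learned in time $\poly\cdot\,\tau^{O(1)}$ under every $B$-regular distribution. The learner knows neither the distribution nor the noise, and it outputs a one-layer ReLU network.
\end{theorem}

\begin{proof}
Call $v\in V$ \emph{flat} if conclusion (ii) of Lemma~\ref{lem:kink} holds. Take $\eta=1/\poly$ so small that the following two changes together move $f$ by at most $1/(10\sqrt B)$ in $L_2(D)$. First, replace $g_v$ by its affine approximation for every flat $v$. Second, write each remaining unit as $c_i|\lambda_i|\relu(\pm v\cdot x+d_i/|\lambda_i|)$ and round its bias toward zero to a multiple of $\eta$. Call the resulting function $\tilde f$.

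\emph{Finding the directions.} Let $v$ be a direction that is not flat. By Theorem~\ref{thm:heavy}, $|\Ex\,y\,\e(-t\,v\cdot x)|\ge\eta^4/2$ for some $t\in[T,\eta^{-2}]$. We make three modifications, each of which changes this expectation by at most $\eta^4/8$.
\begin{itemize}[nosep]
\item Move $t$ to a fixed grid in $[T,\eta^{-2}]$ of spacing $1/\poly$. The derivative in $t$ has size at most $2\pi\Ex|y\,v\cdot x|\le\poly$.
\item Put $a=\lfloor qtx\rfloor\bmod q$, coordinatewise, and replace $\e(-t\,v\cdot x)$ by $\omega^{-v\cdot a}$. The change is at most $2\pi nB\,\Ex|y|/q$, so a prime $q$ with $n^3B\le q\le\poly$ suffices.
\item Clip $y$ to $[-Y,Y]$. The change is at most $\Ex y^2/Y$, so $Y=\poly$ suffices.
\end{itemize}
Draw $y'\in\{\pm1\}$ with mean equal to the clipped label divided by $Y$. Then $|\Ex\,y'\omega^{-v\cdot a}|\ge\eta^4/(8Y)$. By Lemma~\ref{lem:regular}(e), the law of $(a,y')$ is close to one in which $a$ is exactly uniform. Under that law the coefficient has size at least $\theta=\eta^4/(16Y)$.

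The numbers $q$ and $R=\lceil4/\theta\rceil$ depend only on $n$ and $B$, and not on $\tau$. Let $B'$ be a polynomial bounding both. For each $t$ in the grid, run the algorithm of Lemma~\ref{lem:isolate} a total of $nq\tau^4$ times. Let $L$ be the list of all outputs that lie in $[-B,B]^n$. With probability $1-e^{-\Omega(n)}$, this list contains every direction that is not flat.

\emph{Regression.} Let $\Phi(x)$ be the vector of features
\[
1,\quad x_1,\dots,x_n,\quad\relu(\pm v\cdot x+d)\qquad(v\in L,\ d\in\eta\Z,\ |d|\le B^2).
\]
Then $\tilde f=\beta^*\cdot\Phi$ for some $\beta^*$ in a known ball of radius $\poly$. On this ball, minimize the convex function
\[
\Ex(\beta\cdot\Phi(x)-y)^2=\Ex(\beta\cdot\Phi(x)-f(x))^2+\Ex(y-f(x))^2
\]
by projected stochastic gradient descent with averaging. By Lemma~\ref{lem:regular}(a) and the bound on $\Var(y\mid x)$, the stochastic gradients have second moment polynomial in $n$ and $|L|$. After $N$ steps the expected excess loss is therefore at most a polynomial in $n$ and $|L|$ divided by $\sqrt N$ \cite{NJLS}. Choose $N$ to make this at most $1/(100B)$. The output $h=\beta\cdot\Phi$ then has expected squared error at most $1/(50B)$, and Markov's inequality finishes the proof. Since $x_i=\relu(x_i)-\relu(-x_i)$, the hypothesis is a one-layer network.
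\end{proof}

\paragraph{From LWE to Learning}

In this part $D$ is samplable and $B$-regular, $q,R\le B$, and $s$ is short. Put
\[
\kappa=\hat\chi(1)\exp(-2\pi^2n\|s\|^2/q^2).
\]
Since $\|s\|^2\le q^2/n$, we have $e^{-2\pi^2}/R\le\kappa\le1$. One LWE sample suffices to simulate a label whose mean is any small high-frequency function of $s\cdot x$.

\begin{lemma}\label{lem:simulate}
Let $\nu$ be an efficiently samplable distribution on $\R$. Let $\psi:\R\to\mathbb{C}$ be efficiently computable, with $|\psi|\le1$ and $\psi(t)=0$ for $|t|<T$. Suppose that $H(z)=\Ex_{t\sim\nu}[\psi(t)\e(tz)]$ is real. There is an efficient randomized map $(a,b)\mapsto(x,y)\in\R^n\times\{\pm1\}$, not depending on $s$, such that:
\begin{enumerate}[(a),nosep]
\item an LWE sample with secret $s$ is mapped close to the law with $x\sim D$ and $\Ex[y\mid x]=\kappa H(s\cdot x)$;
\item a uniform pair is mapped close to the law with $x\sim D$ and $y$ uniform and independent of $x$.
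\end{enumerate}
\end{lemma}

\begin{proof}
Draw $t\sim\nu$. If $|t|<T$, output a fresh $x\sim D$ and a uniform $y$. Otherwise let $u=(a+g)/q\bmod1$, where $g\sim\cN(0,nI_n)$. Draw $x_0$, and then draw $\gamma$ conditioned on $t(x_0+\gamma)\equiv u\pmod1$. This amounts to sampling $n$ one-dimensional discrete Gaussians. Output $x=x_0+\gamma$ and a sign $y$ with mean $\re(\psi(t)\omega^b)$.

For an LWE sample and $k\in\Z^n$,
\[
\Ex[\omega^b\e(-k\cdot u)]=\hat\chi(1)\,\mathbf 1[k\equiv s\bmod q]\,\exp(-2\pi^2n\|k\|^2/q^2).
\]
If $k=s+qj$ with $j\ne0$, then $\|k\|/q\ge\|j\|/2$. So by \eqref{eq:theta}, the law of $u$ weighted by $\omega^b$ has density $\kappa\,\e(s\cdot u)$, up to a pointwise error of $e^{-n}$. The same computation shows that the law of $u$ has density within $e^{-n}$ of $1$.

Had $u$ been drawn from the density in Lemma~\ref{lem:regular}(e), the point $x$ would have law exactly $D$. That density is also within $e^{-n}$ of $1$. Moreover $u\equiv tx$, and $x$ is independent of $b$ given $u$ and $t$. Hence, for fixed $t$, the law of $x$ has density $1+O(e^{-n})$ with respect to $D$. Weighted by $\omega^b$, it has density $\kappa\,\e(t\,s\cdot x)+O(e^{-n})$. Multiplying by $\psi(t)$ and averaging over $t$ proves (a). For a uniform pair, $\omega^b$ has mean zero and is independent of $(t,x)$, which proves (b).
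\end{proof}

\begin{theorem}\label{thm:lower}
For every polynomial $B$ there is a polynomial $B'$ with the following property. Let $D$ be samplable and $B$-regular, and let $\cW\subseteq\Z^n$. Suppose that $B'$-bounded networks with hidden weights in $\cW$ can be weakly learned under $D$ in time $\tau$, in one of these settings:
\begin{enumerate}[(a),nosep]
\item $\pm1$ labels and at most $m$ units, where $m\le n$ and $m\log n/\log\tau\to\infty$;
\item Gaussian labels.
\end{enumerate}
Then for all $q,R\le B$, $\mathrm{LWE}(q,R)$ can be solved for every short secret in $\cW$, with probability $1-o(1)$ and in time $\poly\cdot\,\tau^{O(1)}$.
\end{theorem}

\begin{proof}
We build the test required by Lemma~\ref{lem:search}. Let $s\ne0$. In each setting we convert LWE samples into examples for a network $f$ with $\Var f\ge1/\poly$, all of whose hidden weights equal $s$. The same conversion sends uniform samples close to a law in which $x$ and $y$ are independent.

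\emph{Setting (a).} Let $k=\lfloor(m-1)/2\rfloor$ and
\[
P(z)=4^{-k}\sum_{j=0}^{2k}(-1)^j\binom{2k}j\relu(z+k-j).
\]
This is $4^{-k}$ times the $k$-fold central second difference of $\relu$. One second difference turns $\relu$ into $\max\{0,1-|z|\}$. The Fourier transform of that function is the probability density $\nu_0(t)=\sin^2(\pi t)/(\pi t)^2$. Each further second difference multiplies the transform by $-4\sin^2(\pi t)$. Therefore
\[
P(z)=\Ex_{t\sim\nu_0}\big[\tfrac14(-\sin^2\pi t)^{k-1}\e(tz)\big].
\]
Let $f(x)=\kappa P(nT\,s\cdot x)$. By homogeneity this is a network with $2k+1\le m$ units and hidden weights $s$, and $|f|\le1/4$. Deleting the frequencies $|t|<1/n$ changes $P$ by at most $(\pi/n)^{2k-2}=\tau^{-\omega(1)}$. After scaling by $nT$, the remaining frequencies have size at least $T$. So Lemma~\ref{lem:simulate} produces examples for $f$, up to total variation distance $\tau^{-\omega(1)}$ each.

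The function $P$ is linear on $[0,1]$ and changes sign there, and $|P(0)|=4^{-k}\binom{2k-2}{k-1}\ge1/(8k)$. By Lemma~\ref{lem:regular}(d), $\Var f\ge1/\poly$.

\emph{Setting (b).} Let $S(z)=1-4\operatorname{dist}(z,\Z)$ be the triangle wave, and let $\lambda=1/(n^2R)$. Let $f(x)=\lambda S(T\,s\cdot x)$, with $s\cdot x$ clipped to the polynomial range in Lemma~\ref{lem:regular}(a). This is a network of size $\poly$ with hidden weights $s$. Again $\Var f\ge1/\poly$ by Lemma~\ref{lem:regular}(d). Clipping matters with probability at most $e^{-n}$, so we ignore it. With respect to $D\times\cN(0,1)$, an example with a Gaussian label has density $\ell_y(T\,s\cdot x)$, where
\[
\ell_y(z)=\exp\big(\lambda yS(z)-\lambda^2S(z)^2/2\big)=\sum_{j\in\Z}C_j(y)\e(jz).
\]
For $|y|\le n$ we have $C_0(y)\ge1/2$, and $\ell_y'$ has total variation $O(\lambda n)$ over one period. Hence $|C_j(y)/C_0(y)|=O(\lambda n/j^2)$. For $j\ne0$ define
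\[
\nu(jT)=\frac3{\pi^2j^2},\qquad\psi_y(jT)=\frac{C_j(y)}{\kappa\,C_0(y)\,\nu(jT)} .
\]
Then $\nu$ is a probability distribution, and $|\psi_y|=O(\lambda nR)\le1$. The corresponding function $H$ satisfies $1+\kappa H(z)=\ell_y(Tz)/C_0(y)$.

Draw $y=\lambda S(U)+\cN(0,1)$ with $U$ uniform in $[0,1]$. It has density $C_0(y)$ with respect to $\cN(0,1)$. Discard it in the exponentially unlikely event that $|y|>n$. Apply Lemma~\ref{lem:simulate} with $\psi_y$ to get $(x,y')$, and keep $(x,y)$ if $y'=1$. Up to exponentially small error, the kept pairs have unnormalized density
\[
C_0(y)\cdot\frac{1+\kappa H(s\cdot x)}2=\frac{\ell_y(T\,s\cdot x)}2 ,
\]
as required. This procedure needs $\kappa$, so we try all values $\|s\|^2\in\{1,\dots,\lfloor q^2/n\rfloor\}$. On uniform samples, the kept $x$ and $y$ are close to independent whichever value is tried.

\emph{The test.} Choose $B'$ so that the networks above are $B'$-bounded and have variance at least $1/B'$. Run the weak learner on converted samples. Enforce its time bound and clip its hypothesis $h$ to $[-1,1]$. On fresh converted samples, estimate $\Cov(h(x),y)$ to within $1/(4\tau)$ with confidence $1-e^{-n}$, using a median of means. Repeat $n$ times, for each value tried, and accept if some estimate exceeds $1/(2\tau)$. On LWE samples, each repetition with the right value accepts with probability at least $2/3-o(1)$. On uniform samples the covariance is zero under a close law, so the test accepts with probability $e^{-\Omega(n)}$.
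\end{proof}

\begin{remark}
The Gaussian shape of the LWE noise plays no special role. Suppose instead that an equation is exact with probability $1/R$ and uniformly random otherwise. Then $\hat\chi(j)=1/R$ for all $j\ne0$, and both reductions go through with $R=\lceil q/\theta\rceil$ in Lemma~\ref{lem:isolate}. Also, a solver for uniform secrets handles every secret after a random shift. So an algorithm for that more common form of LWE, in the same range of noise, gives a learner as well.
\end{remark}

\section{Consequences}

\begin{corollary}
If statement (b) of Theorem~\ref{thm:main} fails, then infinitely-often one-way functions exist. In particular they exist if, for some polynomial $B$, no polynomial-time algorithm learns $B$-bounded networks from noiseless labels under $\cN(0,I_n)$.
\end{corollary}

\begin{proof}
Suppose that there are no such functions. By Yao's amplification \cite{Yao}, every polynomial-time function can then be inverted, for all large $n$, with any desired inverse-polynomial failure probability. We show that LWE is easy.

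Consider the function that uses its input as random coins to choose $q,R\le B$, a short secret $s$, and $N=\lceil32R^2n\log q\rceil$ LWE samples. Say that a vector $s'$ \emph{passes} if the sample mean of $\cos(2\pi(b-s'\cdot a)/q)$ is at least $1/(2R)$. The function outputs $q$, $R$ and the samples if $s$ passes, and a fixed symbol otherwise. The expected cosine is at least $1/R$ for $s'=s$ and is zero for $s'\ne s$. By Hoeffding's inequality and a union bound over $\Z_q^n$, with probability $1-e^{-\Omega(n)}$ the secret passes and no other vector does. In that case every preimage reveals $s$. There are at most $B^2$ pairs $(q,R)$, so an inverter that fails with probability $1/(nB^2)$ solves LWE for each pair.
\end{proof}

Theorem~\ref{thm:upper} also transfers superpolynomial algorithms. The next lemma is the algorithm of \cite{BKW,KF} in our range of noise. A proof is given in Appendix~\ref{app:bkw}.

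\begin{lemma}\label{lem:bkw}
For $n\le q\le\poly$ and $R\le\poly$, $\mathrm{LWE}(q,R)$ can be solved for every secret with $\|s\|_\infty\le2^{\sqrt{\log n}}$, with probability $1-o(1)$ and in time $2^{O(n/\log\log n)}$.
\end{lemma}

\begin{corollary}
For every polynomial $B$, the $B$-bounded networks with $\|w_i\|_\infty\le2^{\sqrt{\log n}}$ can be learned under every $B$-regular distribution in time $2^{O(n/\log\log n)}$. In contrast, consider polynomial-size networks with $w_i\in\{\pm1\}^n$, inputs $\cN(0,I_n)$ and $\pm1$ labels. A deterministic SQ algorithm with tolerance $2^{1/2-n/4}$ needs $\Omega(2^{n/2})$ queries to learn them to squared error $1/100$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:bkw}.

For the second we use \cite[Lemma 2.6 and Corollary 4.6]{GGJ}. If $N$ $p$-concepts have pairwise correlations of size at most $\epsilon$, then finding $h$ with $|h|\le1$ and $\Ex[hf]\ge2\sqrt{2\epsilon}$ takes at least $N\epsilon-1$ queries of tolerance $\sqrt{2\epsilon}$. Take the $2^{n-1}$ networks $f_s(x)=S(T\,s\cdot x)$, clipped as before, with $s\in\{\pm1\}^n$ and $s_1=1$. The triangle wave has the expansion $S(z)=\sum_{j\text{ odd}}\frac4{\pi^2j^2}\e(jz)$, whose coefficients sum to $1$. For $s\ne s'$ and odd $j,j'$, the vector $js+j's'$ is a nonzero integer vector. Hence
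\[
|\Ex f_sf_{s'}|\le e^{-2\pi^2T^2}+O(e^{-n})\le2^{-n/2}.
\]
Also $\Ex f_s^2=1/3+o(1)$. So a hypothesis with squared error $1/100$, clipped to $[-1,1]$, has $\Ex[hf_s]\ge1/5$. Now take $\epsilon=2^{-n/2}$.
\end{proof}

\appendix

\section{Bounds for regular distributions}\label{app:regular}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $C=B\|v\|\le\poly$ and $\Psi(z)=\min\{\Pr[Z\le z],\Pr[Z\ge z]\}$. Regularity gives $\Psi\le Cp$.

(a) To the right of $\mu$ we have $\Psi'=-p\le-\Psi/C$, and symmetrically to the left. Hence $\Pr[|Z-\mu|>r]\le e^{-r/C}$. Since $\Ex Z=0$, we get $|\mu|\le\Ex|Z-\mu|\le C$. The other two claims follow.

(b) Bound $|\phi(Z)|$ by the integral of $|\phi'|$ between $\mu$ and $Z$. By Fubini's theorem,
\[
\Ex|\phi(Z)|\le\int|\phi'|\,\Psi\le C\,\Ex|\phi'(Z)| .
\]
The same argument applied to $\phi^2$, followed by Cauchy--Schwarz, gives $\Ex\phi(Z)^2\le4C^2\,\Ex\phi'(Z)^2$.

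(c) Let $Z_0=v\cdot x_0$, and let $\varphi$ be the density of $v\cdot\gamma$. This is a Gaussian with standard deviation in $[1/B,\sqrt n]$. We have $p^{(j)}(z)=\Ex\,\varphi^{(j)}(z-Z_0)$. Now use $1+|z|\le(1+|Z_0|)(1+|z-Z_0|)$ and $\Ex|Z_0|\le\Ex|Z|\le\poly$.

(d) By Jensen's inequality, $\Ex\max\{Z,0\}=\frac12\Ex|Z|\ge\frac12\Ex|v\cdot\gamma|\ge1/(3B)$. So the event $Z\ge1/(6B)$ contributes at least $1/(6B)$ to this expectation. By Cauchy--Schwarz it has probability at least $1/(36B^2\Ex Z^2)$. The same holds for $-Z$. Thus $p\ge\Psi/C\ge1/\poly$ on the stated interval.

(e) The Fourier coefficient at $k\in\Z^n$ has modulus $\exp(-2\pi^2t^2\|k\|^2/B^2)\le e^{-4n\|k\|^2}$. Apply \eqref{eq:theta}.
\end{proof}

\section{Solving LWE with small secrets}\label{app:bkw}

\begin{proof}[Proof of Lemma~\ref{lem:bkw}]
By Lemma~\ref{lem:search} it suffices to distinguish LWE samples from uniform ones. Let
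\[
J=\lfloor\tfrac12\log n\rfloor,\qquad Q=\lceil2^{\sqrt{\log n}}\log n\rceil,\qquad Q_j=2^{J-j}Q\le q .
\]
We have $\sum_{j=1}^J1/\log(2Q_j)\ge\ln(J/\log(2Q))=\Omega(\log\log n)$. So for some $K=\Theta(n/\log\log n)$ the coordinates can be split into blocks $I_1,\dots,I_J$ with $|I_j|\log(2Q_j)\le K$. At level $j$, cut $\Z_q$ into $Q_j$ intervals whose sizes differ by at most one. The \emph{bucket} of $a$ at that level lists the intervals containing the coordinates $a_i$ for $i\in I_j$.

Let $P_0$ be the distribution of the samples. To define $P_j$, draw $(a,b)\sim P_{j-1}$. Then draw $(a',b')\sim P_{j-1}$ conditioned on having the same bucket at level $j$, and output $(a-a',b-b')$. For LWE samples, induction shows that under $P_j$:
\begin{itemize}[nosep]
\item the coordinates of $a$ are independent and symmetric, and those in later blocks are uniform;
\item $|a_i|\le2^{j-l}q/Q_l$ for $i\in I_l$ and $l\le j$;
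\item $b-s\cdot a$ is independent of $a$, and is distributed as a sum of $2^j$ independent draws from $\chi$.
\end{itemize}
Under $P_J$ we therefore have $|s_ia_i/q|\le1/\log n$ for all $i$, and
\[
\Ex\,\omega^b=\hat\chi(1)^{2^J}\prod_{i=1}^n\Ex\cos\frac{2\pi s_ia_i}q\ \ge\ R^{-\sqrt n}\cos^n\Big(\frac{2\pi}{\log n}\Big)\ \ge\ 2^{-K}.
\]
For uniform samples this expectation is zero. So $2^{3K}$ draws from $P_J$ distinguish the two cases with error probability $e^{-\Omega(n)}$.

It remains to produce these draws. Let $N\ge2^{3K}$, and take $3N$ independent draws from $P_{j-1}$. Match each of the first $N$ to the first unused draw in the same bucket among the other $2N$. Every bucket has probability at least $2^{-K}$. By a Chernoff bound and a union bound, the matching therefore succeeds except with probability $e^{-\Omega(n)}$. Up to that error it yields $N$ independent draws from $P_j$. In total, $3^J2^{3K}=2^{O(n/\log\log n)}$ samples suffice.
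\end{proof}

\end{document}
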